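# Revisiting the Gap between Variational and Exact Bayesian Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

In blind deconvolution a blur kernel must be inferred from a single degraded image. The Bayesian ideal is to integrate out the sharp image, but practical algorithms minimize a fully factorized variational Bayes (VB) bound instead. Wipf and Zhang showed that this bound is a MAP-like cost whose penalty couples image, kernel, and noise. Their theorem leaves open how far that cost is from the exact marginal likelihood, and whether it identifies the true kernel. We address both questions. For a broad class of sparse priors, the coupled cost equals the *exact* marginal cost up to a per-pixel error that is bounded uniformly in the data, the image size, and all small noise levels. We determine the worst-case order of this error, and for many priors its leading constant. We then show that minimizers of the coupled cost recover every kernel from every Bernoulli-sparse source in the low-noise limit if and only if the prior has a pole at zero. For the Jeffreys prior the error is of the order of the noise amplitude. No fixed Gaussian scale mixture gives joint MAP estimation the same guarantee.

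## 1. Introduction

Blind deconvolution asks for a sharp signal when both the signal and the filter that blurred it are unknown. In photography the usual model is

$$y=k*x+e, \tag{1}$$

where $x$ is a gradient-domain image, $k$ is a blur kernel, and $e$ is noise, modeled as Gaussian with variance $\lambda$. Many pairs $(x,k)$ explain the same data, so the outcome depends on the image prior and on how that prior is used.

Section 2 reviews the Bayesian estimators and what is known about them. Section 3 extends the reformulation of Wipf and Zhang (2014) from the VB bound to the exact marginal likelihood, and gives recovery guarantees. Section 4 shows that these guarantees fail for bounded priors and for joint MAP estimation. Section 5 concludes, and the appendices contain the proofs.

## 2. MAP, VB, and Type II

Joint MAP estimation maximizes $p(x,k\mid y)$ and often prefers the explanation with no blur (Levin et al., 2009). Type II estimation maximizes $p(y\mid k)$, which requires an intractable integral. VB (Fergus et al., 2006; Levin et al., 2011) writes the prior as a mixture of Gaussians with variances $\gamma_i$ and minimizes

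$$F[q,k]=\mathbb E_q\log\frac{q(x,\gamma)}{p(x,\gamma,y\mid k)}\ \ge\ -\log p(y\mid k),\qquad q=\prod_i q(x_i)\,q(\gamma_i). \tag{2}$$

Building on Palmer et al. (2006) and Wipf et al. (2011), Theorem 1 of Wipf and Zhang (2014) identifies this procedure with the minimization of a penalized least-squares cost. Reformulations of the same kind are known for non-uniform blur (Zhang and Wipf, 2013) and for mean-field regression (Kim et al., 2022). They describe the approximation but do not bound its error. Wipf and Zhang warn that the error may be large, and that the VB and Type II kernels need not be close.

General mean-field bounds do not settle this, because here the interactions have strength $1/\lambda$, the variables are unbounded, and the posterior need not be log-concave. The bounds of Jain et al. (2018) and Augeri (2019) concern bounded spins and grow with the interaction strength. Mukherjee and Sen (2021) assume weak coupling, and Lacker et al. (2022) assume strong log-concavity. Eldan (2018) allows general priors, but his bound involves the unknown posterior covariance. Its explicit corollaries need bounded support and diverge as $\lambda\to0$. For Gaussian targets the gap is an explicit log-determinant (see Margossian and Saul, 2023).

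Our conclusions are as follows.

- The price of factorization stays bounded per pixel as the noise vanishes, for all data and all kernels, invertible or not.
- A pole of the prior at zero is necessary and sufficient for VB to recover all kernels from all sparse sources.
- VB and MAP differ in their global minimizers, and not only in their optimization paths.

## 3. Analysis of the Coupled Cost

### 3.1 Notation and Definitions

Images live on $\Omega=\{1,\dots,N\}^2$, and $m=N^2$. For $r\ge1$, let $\mathcal K$ be the set of nonnegative kernels on $\{0,\dots,r\}^2$ that sum to one. With $l=(r+1)^2$, such kernels satisfy $1/l\le\|k\|^2\le1$. Unmarked norms are Euclidean or operator norms.

Let $H\in\mathbb R^{n\times m}$ be the convolution matrix of $k$, with columns $h_i$. Note that $\|H\|\le1$. We treat two boundary conventions.

- In the *full* model the rows are indexed by $\{1,\dots,N+r\}^2$, and every column has norm $\|k\|$.
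- In the *cropped* model, used by Wipf and Zhang, only the rows in $\{r+1,\dots,N\}^2$ are kept. Here we take $N>2r$.

The boundary $\partial$ is empty in the full model and is $\Omega\setminus\{r+1,\dots,N-r\}^2$ in the cropped model. Thus $|\partial|\le4rN$, and columns outside $\partial$ are not truncated.

A *prior* is a Gaussian scale mixture $p(t)=\int\mathcal N(t;0,\gamma)\,\nu(d\gamma)$, where $\nu$ is a nonzero measure on $(0,\infty)$ and $\sup_{t\ne0}|t|p(t)<\infty$. This includes every proper mixture and the Jeffreys prior $1/|t|$. Put $g=-2\log p$ and $G(s)=g(\sqrt s)$. Then $G$ is smooth, strictly increasing, and concave on $(0,\infty)$, and $\log s-C\le G(s)\le C(1+s)$. Define

$$f(\gamma)=\sup_{s>0}\,[G(s)-s/\gamma]-\log\gamma,\qquad 
\Pi(t;a)=\inf_{\gamma>0}\Big[\frac{t^2}{\gamma}+\log(\lambda+a\gamma)+f(\gamma)\Big].$$

The coupled cost and its profile in $k$ are

$$\mathcal L(x,k)=\frac1\lambda\|y-Hx\|^2+\sum_i\Pi(x_i;\|h_i\|^2),\qquad V(k)=\inf_x\mathcal L(x,k). \tag{3}$$

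In the notation of Wipf and Zhang, $\Pi(t;a)=g_{\rm VB}(t,\lambda/a)+\log a$. We use their theorem in the following form.

**Proposition 1 (Wipf and Zhang).** *The infimum of $2F[q,k]-(n-m)\log(2\pi\lambda)$ over fully factorized $q$ equals $V(k)$.*

With the same normalization, the exact Type II cost is

$$T(k)=-2\log p(y\mid k)-(n-m)\log(2\pi\lambda).$$

Let $\hat k(z,w)=\sum_{a,b}k_{ab}z^aw^b$. Its Mahler measure is $M(k)=\exp\int\log|\hat k|$, where the integral is the average over the unit torus. Set

$$\Delta(k)=\log\frac{\|k\|^2}{M(k)^2}\ \ge 0,$$

which is minus the logarithm of the spectral flatness of $k$. Mahler (1962) proved that $|k_{ab}|\le\binom ra\binom rbM(k)$. On $\mathcal K$ this gives

$$M(k)\ge4^{-r},\qquad \Delta(k)\le2\log\binom{2r}{r}=(4\log2)\,r-O(\log(r+1)). \tag{4}$$

The binomial kernel $\hat k=4^{-r}(1+z)^r(1+w)^r$ attains both bounds.

**Definition 1.** A proper prior is *regular* if $\limsup_{t\downarrow0}tg'(t)<2$ and

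$$|g'(t)-g_c'(t)|\le L_0/t+L_1\qquad(t>0)$$

for some constants $L_0,L_1$ and some even convex function $g_c:\mathbb R\to\mathbb R$ that is differentiable away from zero.

Finite Gaussian mixtures and the Laplace, Student, and horseshoe priors are regular with $L_1=0$. So is $p\propto|t|^{-\alpha}e^{-|t|}$ for $0<\alpha<1$. The natural-image priors $p\propto e^{-|t|^\beta}$ with $0<\beta<1$ are regular with $L_1>0$.

### 3.2 Connecting VB with Type II

Our main result removes the factorization from Proposition 1.

**Theorem 1.** *Let $p$ be regular. There is a constant $C$, depending only on $p$, with the following property. Put $\mathcal E_r=C\log(r+1)$ if $L_1=0$, and $\mathcal E_r=Cr$ otherwise.*

1. *In the full model, for all $N$, $r$, $k\in\mathcal K$, $y\in\mathbb R^n$, and $0<\lambda\le1$,*
$$T(k)\ \le\ \inf_x\mathcal L(x,k)\ \le\ T(k)+m\,[\Delta(k)+\mathcal E_r]. \tag{5}$$
2. *Suppose also that $\int e^{c|t|^\beta}p(t)\,dt<\infty$ for some $c,\beta>0$. Then (5) holds in the cropped model after adding $CrN\log[(m+\|y\|^2)/\lambda]$ to the right side.*
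3. *The term $\Delta(k)$ is attained for every kernel. In the full model with $y=H\mathbf 1$,*
$$\liminf_{N\to\infty}\ \liminf_{\lambda\to0}\ \frac{V(k)-T(k)}m\ \ge\ \Delta(k).$$

By (4), the worst per-pixel gap in the full model has exact order $r$ for every regular prior. It scales with the side of the kernel window rather than its area. When $L_1=0$, the worst gap is $(4\log2)r+O(\log(r+1))$, and for an individual kernel it is $\Delta(k)+O(\log(r+1))$.

Some logarithmic boundary term is unavoidable in part 2. For a standard Gaussian prior,

$$V-T=\sum_i\log(1+\|h_i\|^2/\lambda)-\log\det(I+H^{\top}H/\lambda).$$

In the cropped model this grows like $(m-n)\log(1/\lambda)$ when no column vanishes.

For the Jeffreys prior the marginal likelihood is infinite, so no comparison with $T$ is possible. The diagonal covariance approximation can still be removed. Let $V_{\rm cov}$ be the infimum in Proposition 1 under the weaker constraint $q=q(x)q(\gamma)$.

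**Proposition 2.** *In the full model, $0\le V(k)-V_{\rm cov}(k)\le m\Delta(k)$ for every prior, kernel, observation, and $\lambda>0$.*

### 3.3 Choosing the Image Prior

An error of order $m$ is harmless if wrong kernels cost much more than that. We now show when they do.

**Definition 2.** A *sparse source* has independent pixels with law $(1-\theta)\delta_0+\theta\varphi(t)\,dt$. Here $0<\theta<1$, and $\varphi$ is a density with $\varphi(t)\le A_0e^{-t^2/A_0}$ for some $A_0$.

Let $x^*$ be drawn from a sparse source, and let $k^*\in\mathcal K$ have matrix $H^*$. Fix $B\ge1$ and suppose that

$$y=H^*x^*+e,\qquad\|e\|^2\le Bm\lambda. \tag{6}$$

The noise may be adversarial. With high probability (6) covers Gaussian noise, for a suitable $B$, and it also covers small departures from exact sparsity. Call $k$ *competitive* if $V(k)\le V(k^*)+Bm$. Every global minimizer is competitive. We measure error up to translation:

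$$d(k,k^*)=\min_{s\in\mathbb Z^2}\|k-k^*(\cdot-s)\|.$$

**Theorem 2.** *In either boundary model there are $c,C>0$, depending only on $p$, $r$, $B$, and the source, such that the following holds for $0<\lambda\le1$ and $N\ge\max\{C,\log(1/\lambda)\}$.*

1. *Suppose $p(t)\asymp|t|^{-\alpha}$ as $t\to0$, with $0<\alpha\le1$. With probability at least $1-e^{-cm}$, for every $e$ obeying (6), every competitive kernel satisfies*
$$d(k,k^*)\le C\sqrt\lambda .$$
2. *Suppose only that $p(t)\to\infty$ as $t\to0$. For each $\epsilon>0$, the same statement holds with $d(k,k^*)\le\epsilon$ once $\lambda\le\lambda_\epsilon$. The threshold $\lambda_\epsilon>0$ does not depend on $N$ or $k^*$.*

Part 1 includes the Jeffreys prior. Its rate is optimal under (6), because $Hx^*$ is a permitted observation of both $k$ and $k^*$ when $\|k-k^*\|_1\le c\sqrt\lambda$ and $\|x^*\|^2\le Cm$.

For a known dictionary, Wipf and Rao (2004) showed that noiseless global minimizers of sparse Bayesian learning are maximally sparse. For an unknown kernel, Kuo et al. (2019) and Sun and Donoho (2021) analyze other objectives and obtain efficient algorithms, under conditions that limit $\theta$ in terms of the kernel or an initial guess. Theorem 2 allows every kernel and every $\theta<1$, but it concerns the cost function and not an algorithm. Carvalho et al. (2010) emphasized the value of a pole at zero in the normal means problem.

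The two theorems together address Wipf and Zhang's concern about the distance between the two estimators.

**Corollary 1.** *Suppose $p$ satisfies the hypotheses of Theorem 2(1) and those of Theorem 1 for the chosen boundary model, as $p\propto|t|^{-1/2}e^{-|t|}$ does. In the setting of Theorem 2, with probability at least $1-e^{-cm}$, all minimizers of $V$ and all maximizers of $p(y\mid k)$ lie within $C\sqrt\lambda$ of $k^*$ and of each other, up to translation.*

## 4. The Trouble with Bounded Priors

A prior without a pole is bounded, as finite Gaussian mixtures and generalized Gaussians are. Levin et al. (2009) observed that blur lowers variance, and that this can mislead MAP estimation. Benichoux et al. (2013) and Perrone and Favaro (2014) prove related failures. We use the same mechanism to obtain a converse to Theorem 2.

For a continuous, translation-invariant penalty $\chi$ on $\mathcal K$, define the MAP cost

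$$V_\chi(k)=\inf_x\Big[\frac1\lambda\|y-Hx\|^2+\sum_ig(x_i)\Big]+m\chi(k).$$

Say that a cost *fails* for a kernel $k^*$ and a source if there is an $\epsilon>0$ with the following property. For every sufficiently small $\lambda$, with $e=0$ and with probability tending to one as $N\to\infty$, every kernel with $d(k,k^*)\le\epsilon$ costs at least $\epsilon m$ more than the optimum. Write ${\rm BG}(\theta,\sigma)$ for the sparse source with $\varphi=\mathcal N(0,\sigma^2)$.

**Theorem 3.** *In either boundary model, let $p$ be bounded.*

1. *The VB cost $V$ fails for $\hat k^*=(2+z)/3$ and ${\rm BG}(\theta,\sigma)$. It does so for every $\theta$ if $\sigma$ is small enough, and for every $\sigma$ if $\theta$ is close enough to one.*
2. *For every $\chi$, the MAP cost $V_\chi$ fails for some kernel and some source ${\rm BG}(\theta,\sigma)$.*

If $p$ has a pole, then $x=0$ gives $V_\chi(k)=-\infty$ for every $k$. So no fixed prior makes joint MAP universally successful, whereas VB succeeds exactly for the priors with a pole.

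Wipf and Zhang note that the VB and MAP image penalties coincide at $\lambda=0$. For priors with a pole, that limit discards the information that identifies the kernel. Theorem 3 does not cover MAP methods that retune their penalty with the noise level, such as those studied experimentally by Cho and Lee (2017).

## 5. Conclusion

We have established the following.

- The coupled cost represents exact Type II inference with a per-pixel error that is uniform in the data and in small noise levels, and of sharp worst-case order.
- VB recovers all kernels from all sparse sources precisely when its prior has a pole. Power-law poles give the optimal rate under bounded noise.
- For regular priors with power-law poles (and light tails in the cropped model), VB and Type II agree to within the order of the noise amplitude.

The constants in Theorem 2 grow very rapidly with $r$, because the proof uses isolated spikes. We have not shown that the VB iterations reach a competitive kernel, and we do not know whether the term $\log(r+1)$ in Theorem 1 is needed.

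## Appendix A: Proofs

Constants may change from line to line. Appendix B proves two convolution inequalities, (B1) and (B2). We also use the theorem of Warren (1968), in the form given by Alon (1995): $s$ real polynomials of degree at most $b$ in $j\le s$ variables realize at most $(22sb)^j$ sign vectors in $\{-,0,+\}^s$.

### Proof of Proposition 1

Concavity gives $G(s)=\inf_\gamma[s/\gamma+\log\gamma+f(\gamma)]$ for $s>0$. Also,

$$\log(\lambda+a\gamma)=\log\gamma+\min_{w>0}\,[w(\lambda/\gamma+a)-1-\log w].$$

Exchanging the infima yields

$$\Pi(t;a)=\inf_{w>0}\,[G(t^2+\lambda w)+aw-1-\log w]. \tag{7}$$

By the Gibbs variational principle, optimizing $q(\gamma_i)$ contributes $G(\mathbb E_qx_i^2)$ to $2F$. Apart from its entropy, $q(x_i)$ then enters only through its first two moments, so it may be taken to be $\mathcal N(\mu_i,\lambda w_i)$. The normalized free energy becomes

$$\frac1\lambda\|y-H\mu\|^2+\sum_i\big[G(\mu_i^2+\lambda w_i)+\|h_i\|^2w_i-1-\log w_i\big].$$

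By (7), its infimum is $V(k)$. ∎

We record some bounds for later use. Taking $s=\gamma$ in the definition of $f$ shows that $f$ is bounded below. The function $\Pi$ is nondecreasing in $|t|$ and $a$. Together with (7), these facts give, for $a\le1$,

$$\log\lambda-C\le\Pi(t;a)\le G(t^2+\lambda),\qquad \Pi(t;a)\ge\Pi(0;1)+\log a, \tag{8}$$

$$g(t)+\log a\le\Pi(t;a)\le G(t^2+\lambda/a)+\log a\qquad(a>0). \tag{9}$$

### Proof of Theorem 1

Here constants depend only on $p$. The inequality $T\le V$ follows from (2) and Proposition 1. Put $Q(x)=\|y-Hx\|^2/\lambda$ and

$$Z=\int e^{-Q(x)/2}\prod_ip(x_i)\,dx,\qquad\text{so that}\quad T=m\log(2\pi\lambda)-2\log Z.$$

We first smooth the prior and then bound the entropy of the resulting posterior.

**Step 1: smoothing the prior.** Let $\tilde p(t)=p(\sqrt{t^2+\lambda})$ and $t_+=\max\{|t|,\sqrt\lambda\}$. Concavity and regularity give

$$0\le G(t^2+\lambda)-g(t_+)\le\lambda G'(\lambda)\le C. \tag{10}$$

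We claim that, for $0\le a\le1$ and $b\in\mathbb R$,

$$\int e^{-at^2/(2\lambda)+bt}p(t)\,dt\le C\int e^{-at^2/(2\lambda)+bt}\tilde p(t)\,dt. \tag{11}$$

By symmetry we may replace $e^{bt}$ by $\cosh bt$ and integrate over $t>0$. On $t\ge\sqrt\lambda$, the bound follows from (10). Regularity supplies $\alpha<1$ with $p(t)\le Cp(s)(s/t)^\alpha$ for $0<t\le s\le3$. The remaining part of the left side is therefore at most

$$C\cosh(b\sqrt\lambda)\,\sqrt\lambda\,p(3\sqrt\lambda)\le C\int_{\sqrt\lambda}^{2\sqrt\lambda}e^{-at^2/(2\lambda)}\cosh(bt)\,\tilde p(t)\,dt.$$

This proves (11).

Applying (11) to one coordinate at a time gives $Z\le C^m\tilde Z$, where

$$\tilde Z=\int e^{-\mathcal J(x)/2}dx,\qquad\mathcal J(x)=Q(x)+\sum_iG(x_i^2+\lambda).$$

By (8), $\mathcal J\ge V(k)$ everywhere. Let $X$ have density $e^{-\mathcal J/2}/\tilde Z$, and let ${\rm Ent}$ denote differential entropy. Since $-2\log\tilde Z=\mathbb E\mathcal J(X)-2\,{\rm Ent}(X)$, in both boundary models

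$$V-T\le2\,{\rm Ent}(X)-m\log\lambda+Cm. \tag{12}$$

**Step 2: conditional variances.** In Steps 2 and 3 we use the full model. Put $\psi(t)=G(t^2+\lambda)-g_c(t)$. By (10) and the boundedness of $g_c$ on $[-1,1]$, we have $\psi(t)=(g-g_c)(t_+)+O(1)$. Integrating the bound in Definition 1 gives

$$|\psi(t)-\psi(t')|\le C\log(2+|t-t'|^2/\lambda)+L_1|t-t'|. \tag{13}$$

Let $A=H^\top H/\lambda$. Take a set of pixels $\mathcal B$ whose principal submatrix satisfies $A_{\mathcal B}\succeq(\kappa/\lambda)I$, with $0<\kappa\le1$. Given all other pixels, $X_{\mathcal B}$ has density proportional to $\exp(-\frac12[U(x)+\sum_j\psi(x_j)])$, where

$$U(x)=x^\top A_{\mathcal B}x-2b^\top x+\sum_jg_c(x_j)$$

for some vector $b$. Let $x^0$ minimize $U$, and write

$$u=x-x^0,\qquad \Phi(u)=U(x)-U(x^0),\qquad \zeta=u^\top A_{\mathcal B}u.$$

Convexity gives $\Phi(u)\ge\zeta$ and $\Phi(2u)\ge2\Phi(u)$. Let $\mathbb E_0$ denote expectation under the density proportional to $e^{-\Phi/2}$. Rescaling by two shows that

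$$\mathbb E_0e^{\zeta/4}\le\frac{\int e^{-\Phi/4}}{\int e^{-\Phi/2}}\le2^{|\mathcal B|}.$$

Next let $\Psi=\sum_j[\psi(x_j)-\psi(x_j^0)]$. We have $u_j^2\le\lambda\zeta/\kappa$ and $\log(2+\zeta/\kappa)\le\log(2/\kappa)+\sqrt\zeta$. Using (13) and $a\sqrt\zeta\le\zeta/4+a^2$, we get

$$|\Psi|\le\zeta/4+R_0,\qquad R_0=C|\mathcal B|\log(2/\kappa)+|\mathcal B|^2(C+L_1\kappa^{-1/2})^2.$$

Jensen's inequality gives $\mathbb E_0e^{-\zeta/8}\ge(\mathbb E_0e^{\zeta/4})^{-1/2}$. Hence, under the conditional law of $X_{\mathcal B}$,

$$\mathbb Ee^{\zeta/8}=\frac{\mathbb E_0e^{\zeta/8-\Psi/2}}{\mathbb E_0e^{-\Psi/2}}\le e^{R_0}\frac{\mathbb E_0e^{\zeta/4}}{\mathbb E_0e^{-\zeta/8}}\le e^{R_0}2^{3|\mathcal B|/2}.$$

Thus $\mathbb E\zeta\le8R_0+9|\mathcal B|$. By Cauchy–Schwarz, $u_i^2\le(A_{\mathcal B}^{-1})_{ii}\,\zeta$, so for $i\in\mathcal B$,

$${\rm Var}(X_i\mid X_{\mathcal B^c})\le(8R_0+9|\mathcal B|)\,(A_{\mathcal B}^{-1})_{ii}. \tag{14}$$

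This holds for all data and all values of the conditioned pixels.

**Step 3: ordering the pixels.** We use the nested dissection ordering of George (1973). The *level* of pixel $(a,b)$ is the largest $j$ such that $2^j$ divides $\lceil a/r\rceil$ or $\lceil b/r\rceil$. At most $2^{1-j}m$ pixels have level at least $j$. Number the pixels in order of decreasing level.

Call two pixels adjacent if their sup-distance is at most $r$. The entries of $A$ vanish at nonadjacent pairs. Let $\mathcal B_i$ be the connected component of $i$ in $\{i,\dots,m\}$. Given $X_1,\dots,X_{i-1}$, distinct components are independent, so (14) applies with $\mathcal B=\mathcal B_i$. Moreover,

$$(A_{\mathcal B_i}^{-1})_{ii}=\frac{\det A_{\{i+1,\dots,m\}}}{\det A_{\{i,\dots,m\}}},$$

and these numbers have product $1/\det A$.

Suppose $i$ has level $j$. The horizontal and vertical strips of width $r$ whose index is divisible by $2^{j+1}$ all precede $i$. Hence $\mathcal B_i$ lies in a square of side $2^{j+1}r$. By (B2) we may take $\log(1/\kappa)\le Cr(j+1)$. In both cases $L_1=0$ and $L_1>0$, it follows that

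$$\log(8R_0+9|\mathcal B_i|)\le(j+1)\,\mathcal E_r.$$

The chain rule and the Gaussian bound on entropy now give

$$2\,{\rm Ent}(X)\le m\log(2\pi e)-\log\det A+m\,\mathcal E_r\sum_{j\ge0}2^{1-j}(j+1).$$

By (B1), $-\log\det A\le m[\log\lambda+\Delta(k)+\log l]$. After enlarging the constant in $\mathcal E_r$,

$$2\,{\rm Ent}(X)\le m\,[\log\lambda+\Delta(k)+\mathcal E_r]. \tag{15}$$

Together with (12), this proves part 1.

**Step 4: cropping.** The columns outside $\partial$ form the full convolution matrix of an image of side $N-2r$. So (15), with $m-|\partial|$ in place of $m$, bounds $2\,{\rm Ent}(X_{\partial^c}\mid X_\partial)$.

Integrating over $[-1,1]^m$ shows that $\log\tilde Z\ge-C(m+\|y\|^2)/\lambda$. Since $\tilde p\le p$, the tail hypothesis gives

$$\mathbb E\exp\Big(c\sum_i|X_i|^\beta\Big)\le C^m/\tilde Z.$$

By Jensen's inequality, $\mathbb E|X_i|^\beta\le C(m+\|y\|^2)/\lambda$. The maximum entropy bound ${\rm Ent}(X_i)\le\beta^{-1}\log\mathbb E|X_i|^\beta+C$ then yields

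$$2\,{\rm Ent}(X_\partial)-|\partial|\log\lambda\le C|\partial|\log[(m+\|y\|^2)/\lambda].$$

Substituting both entropy bounds into (12) proves part 2.

**Step 5: sharpness.** Fix $N$ and let $y=H\mathbf 1$. After normalization, $e^{-Q/2}$ is a Gaussian approximate identity at $\mathbf 1$. The product prior is integrable and continuous at that point. So, as $\lambda\to0$,

$$T\to m\,g(1)+\log\det H^\top H.$$

Outside any fixed neighborhood of $\mathbf 1$, $Q$ is at least a positive multiple of $1/\lambda$, and (8) shows that $\mathcal L\to\infty$ uniformly there. Applying (9) inside the neighborhood and shrinking it gives

$$\liminf_{\lambda\to0}V\ge m\,g(1)+m\log\|k\|^2.$$

The matrix $H^\top H$ is two-level Toeplitz with symbol $|\hat k|^2$. Szegő's distribution theorem (Tyrtyshnikov, 1996) gives, for each $\epsilon>0$,

$$m^{-1}\log\det(H^\top H+\epsilon I)\to\int\log(|\hat k|^2+\epsilon).$$

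Letting $\epsilon\downarrow0$ shows that $\limsup_N m^{-1}\log\det H^\top H\le\log M(k)^2$. This proves part 3. ∎

### Proof of Proposition 2

As in Proposition 1, $q(x)$ may be taken to be Gaussian. Insert the variational formula for $G$ and put $\Gamma={\rm diag}(\gamma)$. The optimal covariance is $(H^\top H/\lambda+\Gamma^{-1})^{-1}$, which gives the representation of Wipf et al. (2011):

$$V_{\rm cov}=\inf_{x,\gamma}\Big\{\frac1\lambda\|y-Hx\|^2+\sum_i\Big[\frac{x_i^2}{\gamma_i}+f(\gamma_i)\Big]+\log\det(\lambda I+\Gamma H^\top H)\Big\}.$$

Replacing the determinant by $\prod_i(\lambda+\|k\|^2\gamma_i)$ gives $V$. Expanding in principal minors and using (B1),

$$\det(\lambda I+\Gamma H^\top H)\ge\prod_i(\lambda+M(k)^2\gamma_i)\ge e^{-m\Delta(k)}\prod_i(\lambda+\|k\|^2\gamma_i).$$

The inequality $V_{\rm cov}\le V$ holds by definition. ∎

### Proof of Theorem 2

Let $S$ be the support of $x^*$, and let $y_0=H^*x^*$. For $0<t\le1$ and $s\ge0$, define the clipped logarithm

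$$\ell_t(s)=\min\{\log_+(s/t),\ \log(1/t)\}.$$

The following lemma says that any explanation of $y_0$ with a wrong kernel must be less sparse than the true one.

**Lemma 1.** *There are $c_0,c,C>0$, depending only on $r$ and the source, such that the following holds for $0<\tau\le1$ and $N\ge\max\{C,\log(1/\tau)\}$. With probability at least $1-e^{-cm}$, we have $\|x^*\|^2\le Cm$ and, for all $x\in\mathbb R^m$ and $k\in\mathcal K$,*

$$\frac2\tau\|y_0-Hx\|^2+\sum_i\ell_\tau(x_i^2)\ \ge\ |S|\log\frac1\tau+c_0m\log\Big(1+\frac{d(k,k^*)^2}\tau\Big)-Cm. \tag{16}$$

*Proof.* The bound on $\|x^*\|^2$ is a Chernoff bound. Write

$$J=\log(1/\tau),\qquad Q=\|y_0-Hx\|^2/\tau,\qquad\omega=\log(1+d(k,k^*)^2/\tau).$$

Note that $\omega\le J+\log3$ and $|\partial|J\le Cm$. We will have $c_0\le1$. So we may assume that $\tau$ is below a small constant and that $Q\le mJ$, since otherwise (16) is immediate.

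**Step 1: rounding.** Let $\gamma_i$ be the smallest number of the form $2^j\tau\le1$, with integer $j\ge0$, that is at least $x_i^2$. If there is none, put $\gamma_i=\Lambda:=2+\|x\|_\infty^2$. The *pattern* of $\gamma$ records these choices but not the value of $\Lambda$. We have $\ell_\tau(\gamma_i)\le\ell_\tau(x_i^2)+\log2$. Define

$$\Xi=\sum_i\ell_\tau(\gamma_i)-|S|J,\qquad W=\sum_i\big[\ell_\tau(\gamma_i)-2\ell_{\sqrt\tau}(\gamma_i)\big].$$

The $i$th term of $W$ equals $\min\{\ell_\tau(\gamma_i),J-\ell_\tau(\gamma_i)\}$. Thus $W$ depends only on the pattern, and summing geometric series gives

$$\sum_{\rm patterns}e^{-W/8}\le C^m. \tag{17}$$

Let $H_S^*$ consist of the columns of $H^*$ indexed by $S$, and put

$$P=H\Gamma H^\top,\quad K=H_S^*H_S^{*\top},\quad R=(\tau I+P)^{-1},\quad D=\log\det(I+H_S^{*\top}RH_S^*).$$

The ridge regression identity gives

$$y_0^\top Ry_0=\min_v\Big[\frac1\tau\|y_0-Hv\|^2+\sum_i\frac{v_i^2}{\gamma_i}\Big]\le Q+m. \tag{18}$$

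**Step 2: a uniform bound on $D$.** Condition on $S$. For fixed $R$, the Gaussian bound on $\varphi$ and a Gaussian integral give

$$\mathbb E\exp\big[\tfrac12(D-y_0^\top Ry_0)\big]\le C^m. \tag{19}$$

Fix a pattern. The entries of $R$ lie in $[-1/\tau,1/\tau]$. They are ratios of polynomials of degree at most $3n$ in the $l+1$ variables $(k,\Lambda)$, with a positive denominator. Classify $(k,\Lambda)$ by comparing each entry with every multiple of $1/n$ in that interval. By Warren's theorem there are at most $(Cn^4/\tau)^{l+1}\le e^{Cm}$ classes. Choose one representative of each.

Two matrices in the same class differ by at most one in operator norm. Their values of $D$ therefore differ by at most $m\log2$, and their values of $y_0^\top Ry_0$ by at most $\|y_0\|^2\le Cm$.

We now take a weighted union bound, in the manner of Barron and Cover (1991). Multiply (19) by $e^{-W/8}$, sum over patterns and representatives, and apply (17) and Markov's inequality. Outside a further event of probability $e^{-m}$, for all $(x,k)$,

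$$D\le y_0^\top Ry_0+W/4+Cm\le Q+W/4+Cm, \tag{20}$$

where the last step uses (18).

**Step 3: a spectral comparison.** Let $\tau\le t\le1$, and let $0\preceq P_0\preceq P$ satisfy ${\rm tr}\,P_0\le m$. We claim that

$$\sum_i\ell_t(\gamma_i)\ge\log\det\big(I+(P_0+K)/t\big)-D-Cm. \tag{21}$$

Since $\Gamma^{1/2}H^\top H\Gamma^{1/2}\preceq\Gamma$, the left side is at least ${\rm tr}\,\ell_t(P)$. The function $\ell_t(s)$ differs from $\log(1+s/t)-\log(1+s)$ by at most $\log2$. Adding $K$ to $P$ raises $\log\det(tI+P)$ by at most $D$, because $t\ge\tau$, and it does not lower $\log\det(I+P)$. Hence

$${\rm tr}\,\ell_t(P)\ge{\rm tr}\,\ell_t(P+K)-D-Cm\ge{\rm tr}\,\ell_t(P_0+K)-D-Cm.$$

The last step uses monotonicity of eigenvalues. Finally, $\log\det(I+P_0+K)\le{\rm tr}(P_0+K)\le2m$, which proves (21).

Take $t=\sqrt\tau$ and $P_0=0$. By (4) and (B1), applied to $S\setminus\partial$, the log-determinant in (21) is at least $|S|J/2-Cm$. Consequently $W\le\Xi+2D+Cm$. Inserting this in (20) gives

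$$D\le2Q+\Xi/2+Cm. \tag{22}$$

**Step 4: isolated spikes.** Fix $a_0\in(0,1]$ with $\mathbb P(|x_i^*|\ge a_0)>0$. Pack $\Omega$ with disjoint squares of side $4r+1$. Call a square *good* if its center $i$ has $|x_i^*|\ge a_0$ and all its other pixels vanish. By Hoeffding's inequality, for some $\eta>0$ there are at least $2\eta m$ good squares with probability at least $1-e^{-cm}$.

For a good center $i$, the vector $y_0$ equals $x_i^*h_i^*$ on the rows $i+\{0,\dots,r\}^2$. Its norm on these rows is at least $a_0/\sqrt l$. Since $\|y_0-Hx\|^2\le m\tau J$ and $\tau$ is small, there is a set $\mathcal I$ of at least $\eta m$ good centers for which $Hx$ has norm at least $a_0/(2\sqrt l)$ on these rows.

The kernel $k$ is a probability vector. So each $i\in\mathcal I$ has a pixel $j(i)$ within sup-distance $r$ with $|x_{j(i)}|\ge a_0/(2l)$. This pixel lies outside $\partial$. Put

$$\gamma_0=\frac{a_0^2}{4l^2},\qquad P_0=\gamma_0\sum_{i\in\mathcal I}h_{j(i)}h_{j(i)}^\top\preceq P.$$

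The supports of $h_i^*$ and $h_{j(i)}$ are disjoint from those of all other columns that occur in $K+P_0$. The determinant of $I+(K+P_0)/\tau$ therefore factors, and the factor belonging to $i$ is at least

$$\frac{\|k^*\|^2}\tau\Big(1+\frac{\gamma_0\|v_i\|^2}\tau\Big).$$

Here $v_i=h_{j(i)}-\beta_ih_i^*$ is the component of $h_{j(i)}$ orthogonal to $h_i^*$. Summing its entries gives $|1-\beta_i|\le\sqrt{2l}\,\|v_i\|$. Thus

$$d(k,k^*)\le\|h_{j(i)}-h_i^*\|\le(1+\sqrt{2l})\|v_i\|,$$

and the logarithm of the factor is at least $J+\omega-C$. By (B1), the remaining columns contribute at least $(|S|-|\mathcal I|)J-Cm$.

Now (21) with $t=\tau$ gives $\Xi\ge\eta m\omega-D-Cm$. With (22), this yields

$$\tfrac32\,\Xi+2Q\ge\eta m\omega-Cm.$$

Since $Q\ge0$, (16) follows with $c_0=2\eta/3$. ∎

We now prove the theorem, working on the event of Lemma 1 for the values of $\tau$ chosen below. Put $b=-\Pi(0;1)$. By (8),

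$$-G(\lambda)\le b\le\log(1/\lambda)+C.$$

Evaluating $\mathcal L(x^*,k^*)$ with (6) and (8) shows that every competitive $k$ admits an $x$ with

$$\mathcal L(x,k)\le-(m-|S|)\,b+Cm. \tag{23}$$

Since $N\ge\log(1/\lambda)$, the pixels in $\partial$ contribute at least $-Cm$ to $\mathcal L$.

*Part 1.* We may assume that $\tau=4\lambda\le1$. The hypotheses give $G(s)\ge\alpha\log s-C$ for all $s>0$. Also,

$$\log(t^2+\lambda w)\ge\log(t^2+\lambda)+\min\{0,\log w\}.$$

So (7) implies, for $a\ge1/l$,

$$\Pi(t;a)\ge\alpha\log(t^2+\lambda)-C\ge\alpha[\log\tau+\ell_\tau(t^2)]-C.$$

The bracket is nonpositive, so this bound may be summed over all pixels, including $\partial$, at a further cost of $Cm$. By (6),

$$\|y-Hx\|^2/\lambda\ge2\|y_0-Hx\|^2/\tau-Bm.$$

Since $\alpha\le1$, Lemma 1 gives

$$\mathcal L(x,k)\ge\alpha(m-|S|)\log\tau+\alpha c_0m\log(1+d(k,k^*)^2/\tau)-Cm.$$

On the other hand, $-b\le G(\lambda)\le\alpha\log\tau+C$. Comparison with (23) yields $d(k,k^*)^2\le C\lambda$.

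*Part 2.* Here $b\to\infty$ as $\lambda\to0$. Fix a small $\tau$ depending on $\epsilon$, and take $\lambda\le\tau$ small enough that $b\ge0$. Let $U=\{i:x_i^2>\tau\}$. From (8) and (9),

$$\mathcal L(x,k)\ge\frac1\lambda\|y-Hx\|^2-(m-|U|)\,b-m|G(\tau)|-Cm. \tag{24}$$

Comparing with (23) gives $\|y-Hx\|^2\le m\lambda(b+|G(\tau)|+C)$. For small $\lambda$ we therefore have $2\|y_0-Hx\|^2/\tau\le m$.

Suppose that $d(k,k^*)>\epsilon$. Lemma 1 then gives

$$(|U|-|S|)\log(1/\tau)\ge c_0m\log(\epsilon^2/\tau)-Cm.$$

If $\tau$ was chosen small enough, this forces $|U|\ge|S|+c_0m/2$. Then (23) and (24) imply $c_0b/2\le|G(\tau)|+C$, which is false for small $\lambda$. ∎

### Proof of Corollary 1

On the event of Lemma 1, $\|y\|^2\le Cm$. Since $N\ge\log(1/\lambda)$, Theorem 1 gives $V\le T+Cm$ on $\mathcal K$ in either model. A minimizer $k$ of $T$ therefore satisfies

$$V(k)\le T(k)+Cm\le T(k^*)+Cm\le V(k^*)+Cm.$$

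Apply Theorem 2(1) with a larger $B$. ∎

### Proof of Theorem 3

Since $p$ is bounded, $g$ is continuous, bounded below, strictly increasing in $|t|$, and of at most quadratic growth. Extend $x^*$ to an independent ${\rm BG}(\theta,\sigma)$ field $\bar x$ on $\mathbb Z^2$.

Suppose that $k^*,k'\in\mathcal K$ both have entry at least $2/3$ at the origin. By a Neumann series, $\hat u=\hat k^*/\hat k'$ defines a summable filter $u$. We first show that $V_\chi$ fails whenever

$$\mathbb E\,g((u*\bar x)_0)+\chi(k')<\mathbb E\,g(\bar x_0)+\chi(k^*). \tag{25}$$

**Upper bound at $k'$.** Take $x=(u*\bar x)|_\Omega$. The residual vanishes on the rows of the cropped model. On the other $O(N)$ rows its expected squared norm is $O(N)$. For fixed $\lambda$, the ergodic theorem shows that $V_\chi(k')/m$ is at most the left side of (25), up to a term tending to zero in probability.

**Lower bound near $k^*$.** For small $\epsilon$, a kernel with $d(k,k^*)\le\epsilon$ lies within $\epsilon$ of one of the finitely many translates $k^*(\cdot-s)$ that belong to $\mathcal K$. Fix $s$ and put $x_i^\circ=\bar x_{i+s}$. With probability tending to one, $\|x^\circ\|^2\le Cm$ and $\|x^\circ\|_\infty\le m/2$.

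It suffices to consider images $x$ of cost at most $Cm$. Let $H_c$ be the cropped matrix of $k$. For such $x$,

$$\|H_c(x-x^\circ)\|\le C(\sqrt\lambda+\epsilon)\sqrt m.$$

For small $\epsilon$ the largest entry of $k$ is at least $0.6$. The square submatrix of $H_c$ with this entry on its diagonal has positive determinant and an inverse of norm at most $5$. Hence

$$x=x^\circ+v+\xi,\qquad\|v\|\le C(\sqrt\lambda+\epsilon)\sqrt m,\qquad H_c\xi=0.$$

By Cramer's rule, the entries of $\xi$ are ratios of polynomials of degree at most $m+1$ in $k$ and $O(N)$ free coordinates, with a positive denominator. Fix $\delta>0$, and compare each entry with all multiples of $\delta$ in $[-m,m]$. Warren's theorem bounds the number of outcomes by $e^{O(N\log N)}=e^{o(m)}$. Choose a deterministic representative $\xi'$ of each outcome.

For a fixed $t_0$, let $\bar g(t)=g(\min\{|t|,t_0\})\le g(t)$. The law of $\bar x_0$ is symmetric and unimodal, so $\mathbb E\bar g(\bar x_0+t)\ge\mathbb E\bar g(\bar x_0)$ for every $t$. By Hoeffding's inequality and a union bound, with probability tending to one all representatives satisfy

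$$\frac1m\sum_i\bar g(x_i^\circ+\xi_i')\ge\mathbb E\bar g(\bar x_0)-\delta.$$

The function $\bar g$ is bounded, uniformly continuous, and constant outside $[-t_0,t_0]$. So for large $N$, replacing $x^\circ+\xi'$ by $x$ changes this average by an amount that tends to zero with $\delta$, $\epsilon$, and $\lambda$.

Take $t_0$ large, and then $\delta,\epsilon,\lambda$ small. Since $\chi$ is continuous and translation invariant, $V_\chi(k)/m$ is at least the right side of (25) minus an arbitrarily small constant, uniformly over $d(k,k^*)\le\epsilon$. This proves the criterion.

The criterion also applies to $V$, with $\chi(k)=\log\|k\|^2$. Indeed, (9) and concavity give

$$0\le\Pi(t;\|k\|^2)-g(t)-\chi(k)\le G(l\lambda)-G(0),$$

which tends to zero with $\lambda$. By (8), for fixed $\lambda$ the boundary changes each of the two estimates by $o(m)$ in probability.

**The kernels.** Let $\hat k^*=(2+z)/3$ and $\hat k'=\hat k^*+t(1-4z+3w)$, where $t>0$ is small and fixed. Both lie in $\mathcal K$. The constant coefficient of $(1-4z+3w)/\hat k^*$ is $3/2$, so

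$$\|u\|^2=1-3t+O(t^2)<1,\qquad\|k'\|^2=\|k^*\|^2-\tfrac43t+26t^2<\|k^*\|^2.$$

We use two limits, both justified by $L^2$ convergence and the growth bound on $g$.

- As $\sigma\to0$, both expectations in (25) tend to $g(0)$. So (25) holds for small $\sigma$ if $\chi(k')<\chi(k^*)$.
- As $\theta\to1$, they tend to $\mathbb Eg(\|u\|\sigma Y)$ and $\mathbb Eg(\sigma Y)$, where $Y$ is standard normal. The first is strictly smaller. So (25) holds for $\theta$ near one if $\chi(k')\le\chi(k^*)$.

This proves part 1, and it proves part 2 when $\chi(k')\le\chi(k^*)$. If $\chi(k')>\chi(k^*)$, exchange the roles of the two kernels and take $\sigma$ small. ∎

## Appendix B: Two Convolution Inequalities

**Gram determinants.** For any set $S$ of untruncated columns,

$$\det(H_S^\top H_S)\ge M(k)^{2|S|}. \tag{B1}$$

This is the classical Szegő prediction argument. Order $S$ lexicographically. The determinant is the product of the squared distances from each column to the span of its predecessors. Each distance equals $\|\hat k\hat u\|_{L^2}$ for a polynomial $\hat u$ whose lexicographically last coefficient is one. By Jensen's inequality this is at least $M(k)M(u)$. Jensen's formula, applied in each variable in turn, gives $M(u)\ge1$. ∎

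**Smallest singular values.** If $u$ is supported in a square of side $b$, then

$$\|k*u\|^2\ge[2e(1+b/r)]^{-4r}\,\|k\|^2\|u\|^2. \tag{B2}$$

First let $k,u$ be complex polynomials in one variable, of degrees at most $r$ and $b$. Reflecting zeros in the unit circle and multiplying by a power of $z$ preserve $|k|$ on the circle. We may therefore assume that $k=a\prod_{j=1}^r(z-z_j)$ with $|z_j|\le1$.

Then $\|k\|\le2^r|a|$, and $|k|\ge|a|(r/b)^r$ on the circle of radius $\varrho=1+r/b$. By Parseval's identity,

$$\varrho^{r+b}\|ku\|\ge\|(ku)(\varrho\,\cdot)\|\ge|a|(r/b)^r\|u\|.$$

Since $\varrho^b\le e^r$, we obtain $\|ku\|^2\ge\kappa_1\|k\|^2\|u\|^2$ with $\kappa_1=[2e(1+b/r)]^{-2r}$.

In two variables, write $\hat k=\sum_ik_i(w)z^i$ and $\hat u=\sum_ju_j(w)z^j$. Applying the one-variable bound first in $z$ and then in $w$ gives

$$\|\hat k\hat u\|^2\ge\kappa_1\sum_{i,j}\|k_iu_j\|^2\ge\kappa_1^2\,\|k\|^2\|u\|^2.\qquad∎$$
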